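\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmin}{\beta_{\min}}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\title{A short proof of signed support recovery for block FLASH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional regression the Lasso is guaranteed to find the true model only if the predictors are weakly correlated. Radchenko and James showed that their block FLASH method, which removes the shrinkage part way along the Lasso path, tolerates higher correlations when some coefficients are much larger than others. We give a short, self-contained proof of their theorem. One elementary inequality is applied to each of the two stages of the method, and the noise enters through a single union bound. No estimates for inverse matrices, projections or eigenvalues are needed. The argument also strengthens the result: the square root of the number of signal variables disappears from both the signal strength and the separation assumptions.
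\end{abstract}

\section{Introduction}

Suppose that $n$ observations on $p$ predictors follow the linear model
\begin{equation}\label{model}
Y_i=\beta_0+\sum_{j=1}^pX_{ij}\beta_j+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $p$ may exceed $n$, but only $S$ of the coefficients $\beta_1,\ldots,\beta_p$ are nonzero. Forward Selection and the Lasso [\citet{tib}], computed by LARS [\citet{efron}], both look for the signal variables by repeatedly picking the predictor best correlated with the residuals. They differ in how much the coefficients are shrunk between picks. The block FLASH method of \citet{rj} mixes the two. It runs the Lasso for a while, removes the shrinkage from the variables found so far, and then resumes Lasso steps.

Let $\mu$ be the largest absolute correlation between two predictors. For sufficiently strong signals, the Lasso finds the signs of the coefficients when $\mu$ stays below $1/(2S-1)$ [\citet{zhao}, \citet{wain}]. Theorem~1 of \citet{rj} shows that block FLASH can go beyond this threshold if there is a gap among the magnitudes of the nonzero coefficients. Its proof appears in their supplemental article, and we know of no later one.

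The standard route to a result of this type [\citet{fuchs}, \citet{tropp06}, \citet{zhao}, \citet{wain}] has several parts. One solves the optimality conditions on the true support by inverting the Gram matrix. One then bounds the inverse, verifies an irrepresentable condition, and controls two linear transformations of the noise, one for false inclusions and one for false exclusions. For block FLASH this must be done for a first stage whose model omits some of the signal, and again for a second stage whose penalty depends on the data.

In this paper we replace these steps by one comparison, between the residual correlations and $1+\mu$ times the estimation error. The triangle inequality shows that the two vectors differ by less than the shrinkage level in every coordinate. Outside the target model the error is zero, so the correlations are too small for a variable to enter. Inside it the correlations are at most the shrinkage level, so the error is small. The comparison is deterministic and serves for both stages.

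Several ingredients come from earlier work. The plan of finding the large coefficients first and the others second is that of \citet{rj}. Induction along the steps of a selection algorithm was used by \citet{tropp04} for Forward Selection and by \citet{dt} for the Lasso path. Splitting $(1+\mu)I$ off the Gram matrix is a familiar device [\citet{gn}, \citet{det}], and \citet{lounici} compared correlations with errors coordinatewise to obtain sup-norm bounds. The Lasso with a given set of unpenalized variables was studied by \citet{lu}. For noiseless data with $g$ signal variables known in advance, \citet{herzet13} proved that $\mu<1/(2S-g-1)$ is sufficient and, in the worst case, necessary for recovery. This is the bound we meet at the second stage. \citet{herzet16} showed how decaying coefficients relax the correlation bound for Forward Selection, and our condition on the noise has the same form as the one \citet{benhaim} give for that method.

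The rest of the paper has three parts. Section~\ref{method} describes block FLASH and states the results, Section~\ref{disc} comments on them, and the Appendix contains the proofs.

\section{Methodology}\label{method}

We treat the design as fixed, center $\bY$ and the predictors $\bX_j$, and scale so that $\|\bX_j\|=1$. The errors are independent and subgaussian, meaning that $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. For a coefficient vector $\bv$, write
\[
\bc(\bv)=X^T(\bY-X\bv)
\]
for its residual correlations. Since the predictors are centered, $\bc(\bbeta)=X^T\beps$.

\subsection{The block FLASH path}\label{path}

Starting from zero, FLASH moves the coefficients of an active set of variables in a straight line toward their least squares fit. This multiplies all the active correlations by a common factor. A \emph{Lasso step} ends when a new variable attains the largest absolute correlation, while a \emph{Forward step} continues until the active correlations vanish. The most correlated new variable then becomes active. A variable whose coefficient hits zero is set aside until its absolute correlation reaches the value it would have had if it had stayed active, so it never exceeds that value. The resulting path is continuous and ends when all the correlations are zero.

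Block FLASH consists of a first stage of Lasso steps, one Forward step, and a second stage of Lasso steps. Call a variable \emph{selected} from the first time it becomes active. We use two facts, both of which can be read off the description above:
\begin{enumerate}
\item[(F1)] Unselected variables have zero coefficients. A variable can be selected only at a point $\bv$ where its absolute correlation equals $\|\bc(\bv)\|_\infty$, and none is selected in the course of the Forward step.
\item[(F2)] The variables that are active when the Forward step begins have zero correlations throughout the second stage.
\end{enumerate}
It is convenient to express the tuning parameters as two levels, $\lambda_1,\lambda_2>0$. Stage $k$ stops at its first point with $\|\bc(\bv)\|_\infty\le\lambda_k$, and the estimator is the point where the second stage stops. Thus, the break point $l^*$ of \citet{rj} is the step during which the level $\lambda_1$ is reached, and that step is prolonged into the Forward step.

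Block FLASH can also be formulated as two penalized regressions, and it has a relaxed version. Appendix~\ref{other} shows that our result holds for these as well.

\subsection{Theoretical arguments}\label{theory}

Write $K$ for the support of $\bbeta$, so that $S=|K|$, and put $\bmin=\min_{j\in K}|\beta_j|$ and $\mu=\max_{j\ne k}|\bX_j^T\bX_k|$. Fix $\xi\in(0,1)$ and two indices $a,b\in K$. A nonzero coefficient is \emph{large} if its magnitude is at least $|\beta_a|$, and \emph{small} if its magnitude is at most $|\beta_b|$. Let there be $q_1S$ large coefficients and $q_2S$ small ones. Any number of coefficients may lie in between.

Theorem~1 of \citet{rj} asserts that there are constants $c_1$ and $c_3$, not depending on $n$ and $p$, with the following property. If
\begin{equation}\label{old}
\bmin>c_1\sqrt{S\log p},\qquad |\beta_a/\beta_b|>c_3\sqrt S,\qquad \mu<(1-\xi)\mu_{\mathrm{FL}},
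\end{equation}
where
\[
\mu_{\mathrm{FL}}=\min\biggl\{\frac1{2(1-q_2)S-1},\frac1{(2-q_1)S}\biggr\},
\]
then a suitably tuned block FLASH estimator satisfies $\operatorname{sign}(\widehat{\bbeta})=\operatorname{sign}(\bbeta)$ with probability tending to one as $p\to\infty$. The number $S$ may grow with $n$ and $p$.

Our proof rests on the next claim, which makes no reference to the algorithm. In its applications $J$ is the model within which a stage should stay, $\btheta$ is the vector that the stage should estimate, and $A$ is a set of variables whose shrinkage has been removed.

\begin{claim}\label{key}
Let $A\subseteq J$ be index sets, let $\btheta$ be supported on $J$, and let $\lambda>0$. Assume that
\begin{equation}\label{cond}
\mu(2|J|-|A|-1)<1-\xi\qquad\text{and}\qquad(1+\mu)\|\bc(\btheta)\|_\infty\le\xi\lambda.
\end{equation}
If $\bv$ is supported on $J$, with $c_j(\bv)=0$ for $j\in A$ and $|c_j(\bv)|\le\lambda$ for $j\in J$, then
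\[
|c_j(\bv)|<\lambda\ \text{ for all }j\notin J\qquad\text{and}\qquad\|\bv-\btheta\|_\infty<\frac{2\lambda}{1+\mu}.
\]
\end{claim}

The first conclusion keeps unwanted variables out, and the second forces the wanted ones in. At the first stage we count the small coefficients as noise and conclude that the large ones are found. At the second stage the large variables form the set $A$, which weakens the requirement on $\mu$ enough to take $J=K$. This leads to the following finite sample result.

\begin{theorem}\label{main}
Assume that $|\beta_a/\beta_b|\ge4/\xi$ and
\begin{equation}\label{new}
\mu<(1-\xi)\min\biggl\{\frac1{2(1-q_2)S-1},\frac1{(2-q_1)S-1}\biggr\}.
\end{equation}
Let $\widehat{\bbeta}$ be the block FLASH estimator with $\lambda_1=(1+\mu)|\beta_a|/2$ and $\lambda_2=(1+\mu)\bmin/2$. Then $\operatorname{sign}(\widehat{\bbeta})=\operatorname{sign}(\bbeta)$ whenever
\begin{equation}\label{event}
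\|X^T\beps\|_\infty\le\xi\bmin/2.
\end{equation}
This event has probability at least $1-2p\exp\{-\xi^2\bmin^2/(8\sigma^2)\}$.
\end{theorem}

The theorem of Radchenko and James follows, with any constants
\[
c_1>2\sigma/\xi\qquad\text{and}\qquad c_3\ge2\sqrt2/\xi.
\]
Indeed, \eqref{old} then forces $a\ne b$, so $S\ge2$. Hence $|\beta_a/\beta_b|>4/\xi$ and $\bmin^2>2c_1^2\log p$. The bound on $\mu$ in \eqref{old} implies \eqref{new}, and the probability of failure is at most $2p^{1-\xi^2c_1^2/(4\sigma^2)}$, which tends to zero.

The original numerical values of $c_1$ and $c_3$ are given only in the supplemental article, which we have not seen, so we make no comparison with them. However, Theorem~\ref{main} shows that neither factor $\sqrt S$ in \eqref{old} is needed: it is enough that $\bmin\ge(3\sigma/\xi)\sqrt{\log p}$ and $|\beta_a/\beta_b|\ge4/\xi$. In particular, when $S\to\infty$, every choice of positive constants in \eqref{old} works.

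\section{Discussion}\label{disc}

The two terms in \eqref{new} are instances of one count, $2|J|-|A|-1$. In the proof of Claim~\ref{key}, each variable in the model contributes once through its interference with the others, and once more if its own coefficient is shrunk. The first stage gains over the Lasso by using a smaller model, and the second by shrinking fewer variables. With $J=K$ and $A=\varnothing$ the count is the usual $2S-1$. The second term in \eqref{new} is slightly larger than its counterpart in $\mu_{\mathrm{FL}}$, in keeping with the remark of \citet{rj} that their argument yields a little more than their stated bound.

Like the original theorem, ours says that suitable tuning parameters exist. The levels $\lambda_1$ and $\lambda_2$ depend on $\bbeta$, and we do not address their selection from the data.

\appendix

\section{Proof of Claim \ref{key}}

Put $\bu=\btheta-\bv$ and $d=\|\bc(\bv)-(1+\mu)\bu\|_\infty$. Both conclusions follow from $d<\lambda$. For $j\notin J$ we have $u_j=0$, so $|c_j(\bv)|\le d$. For $j\in J$ we have
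\begin{equation}\label{coord}
(1+\mu)|u_j|\le|c_j(\bv)|+d\le\lambda+d.
\end{equation}

Every entry of $R=X^TX-(1+\mu)I$, including those on the diagonal, is at most $\mu$ in absolute value. Since $\bc(\bv)-(1+\mu)\bu=\bc(\btheta)+R\bu$, we get $d\le\|\bc(\btheta)\|_\infty+\mu\|\bu\|_1$. Multiply by $1+\mu$, and bound $(1+\mu)\|\bu\|_1$ by summing the first inequality in \eqref{coord} over $J$. This gives
\[
(1+\mu)d\le\xi\lambda+\mu\bigl\{(|J|-|A|)\lambda+|J|d\bigr\}.
\]
If $d\ge\lambda$, the right-hand side is at most $\{\xi+\mu(2|J|-|A|)\}d$, which is less than $(1+\mu)d$ by \eqref{cond}. Therefore $d<\lambda$. \qed

\section{Proof of Theorem \ref{main}}\label{proof}

Each $\bX_j^T\beps$ is subgaussian with parameter $\sigma$, so $P(|\bX_j^T\beps|>t)\le2e^{-t^2/(2\sigma^2)}$. A union bound gives the stated probability, and from now on we assume \eqref{event}. Because $\beta_b$ is not large, $q_1S\le S-1$, and \eqref{new} yields $\mu S<1-\xi$. In particular, $X_K^TX_K$ is strictly diagonally dominant, so least squares fits on subsets of $K$ are well defined.

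\medskip\noindent\textit{A single stage.}
Suppose that \eqref{cond} holds with $\lambda=\lambda_k$, that stage $k$ starts with all the selected variables in $J$, and that the correlations on $A$ vanish throughout the stage. Then the point $\bv$ at which the stage stops satisfies
\begin{equation}\label{stage}
\operatorname{supp}(\bv)\subseteq J\qquad\text{and}\qquad\|\bv-\btheta\|_\infty<2\lambda_k/(1+\mu).
\end{equation}
To see this, consider the first moment in the stage at which a variable outside $J$ is selected, and let $\lambda\ge\lambda_k$ be the largest absolute correlation at that moment. The coefficients are still supported on $J$, so by Claim~\ref{key} the absolute correlation of this variable is below $\lambda$. This contradicts (F1). Hence no variable outside $J$ is selected, and the claim, applied at the stopping point with $\lambda=\lambda_k$, gives \eqref{stage}.

\medskip\noindent\textit{The first stage.}
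Take $A=\varnothing$ and $J=\{j:|\beta_j|>|\beta_b|\}$, and let $\btheta$ equal $\bbeta$ on $J$ and zero elsewhere. As $|J|=(1-q_2)S$, the first half of \eqref{cond} follows from \eqref{new}. The vector $\bbeta-\btheta$ has at most $S$ nonzero entries, each of magnitude at most $|\beta_b|$, so
\[
\|\bc(\btheta)\|_\infty=\|X^T\beps+X^TX(\bbeta-\btheta)\|_\infty\le(\xi/2+1+\mu S)|\beta_b|\le2|\beta_b|\le\xi|\beta_a|/2.
\]
This is the second half of \eqref{cond} for $\lambda_1$. Thus, the first stage selects only signal variables and stops with $\|\bv-\btheta\|_\infty<|\beta_a|$. Every large variable then has a nonzero coefficient, and so is active when the Forward step begins.

\medskip\noindent\textit{The second stage.}
Take $J=K$ and $\btheta=\bbeta$, and let $A$ index the large coefficients. By (F1) the stage starts with all the selected variables in $K$, and by (F2) the correlations on $A$ vanish throughout. As $|A|=q_1S$, the two halves of \eqref{cond} for $\lambda_2$ follow from \eqref{new} and \eqref{event}. By \eqref{stage}, $\widehat{\bbeta}$ is supported on $K$ and $\|\widehat{\bbeta}-\bbeta\|_\infty<\bmin$. Hence $\operatorname{sign}(\widehat{\bbeta})=\operatorname{sign}(\bbeta)$. \qed

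\section{Other forms of the estimator}\label{other}

\textit{Penalized form.}
Here stage $k$ returns any minimizer of
\[
\tfrac12\|\bY-X\bv\|^2+\lambda_k\sum_{j\notin B}|v_j|,
\]
where $B$ is empty for $k=1$ and is the support of the first stage solution for $k=2$. A vector is a minimizer exactly when $c_j(\bv)=0$ for $j\in B$ and $c_j(\bv)$ is a subgradient of $\lambda_k|\cdot|$ at $v_j$ for $j\notin B$.

Assume \eqref{cond} with $\lambda=\lambda_k$, and $A\subseteq B\subseteq J\subseteq K$. As in \citet{wain}, first minimize over vectors supported on $J$. The minimum is attained because $X_J$ has full column rank. The solution meets the optimality conditions on $J$, and by Claim~\ref{key} its absolute correlations off $J$ are below $\lambda_k$, so it is a global minimizer. The squared error is strictly convex in $X\bv$, so all minimizers have these same correlations. They therefore vanish off $J$ and, by the claim, satisfy \eqref{stage}. The two applications in Appendix~\ref{proof} now go through as before, with the first one supplying $A\subseteq B\subseteq K$ for the second.

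\medskip\noindent\textit{Relaxed form.}
The least squares fit on $K$ has zero correlations on $K$, so Claim~\ref{key}, with the second stage choices, shows that it has the signs of $\bbeta$. So does every point on the segment joining it to $\widehat{\bbeta}$. This segment contains the end of the step in which $\widehat{\bbeta}$ is reached, along with the whole relaxation path that \citet{rj} attach to that breakpoint.

\end{document}
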